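# When no prior secures almost sure agreement: A dichotomy for Bayesian learning

Claude

*Autonomous unpublished manuscript*

Individuals observe public signals from a finite set and are unsure which of a family of theories links the signals to one of finitely many states. We ask whether some prior over states and theories learns the state almost surely under every theory, so that all other Bayesians expect to agree with it. The answer can be negative even when a simple rule always learns the state. Arbitrarily close to any model with known and distinct signal distributions, we construct a family of exchangeable theories that admits such a rule, yet on which every countably additive prior fails outside a σ-compact, and hence meager, set of theories. We then characterize the spaces of theories that permit this failure. For a Borel subset $Z$ of a Polish space, every learnable family indexed continuously by $Z$ has a successful prior if and only if $Z$ is σ-compact.

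**Keywords.** Asymptotic agreement, Bayesian learning, posterior consistency, σ-compactness.

**JEL classification.** C11, C14, D83.

## 1. Introduction

### 1.1 *Motivation*

Shared evidence is supposed to remove differences of opinion. Acemoglu, Chernozhukov, and Yildiz (2016), henceforth ACY, show how little it takes to upset this conclusion. They start from a *standard model*, in which the distribution of signals in each state is known, and give two individuals slight doubts about that distribution. For suitably chosen doubts, each individual is nearly sure that he will learn the state and nearly sure that the other will not.

Their result invites two replies. First, their doubts leave the state unidentified, if only slightly. Second, the priors are chosen to produce the failure. One may hope that whenever the evidence does determine the state, a well-chosen prior will find it under every interpretation that anyone considers possible. Everyone would expect to agree eventually with such a prior, which would make it a natural candidate for a common prior.

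The same hope underlies the usual response to the inconsistency examples of Freedman (1963, 1965). Those examples show that many priors are bad, in a setting where good priors also exist.

We show that a good prior need not exist, even with two states, exchangeable binary signals, exact identification, and arbitrarily small doubts. We also determine which spaces of doubts guarantee that one does exist.

### 1.2 *Formulation*

A *theory* $z$ specifies a law $P_{\theta,z}$ for the signal sequence in each state $\theta$. States and signal values are finite in number, and the probability of each finite history is continuous in $z$. A Bayesian has a countably additive prior over the pairs $(\theta,z)$, with any correlation he likes. We seek a prior whose posterior converges to the true state $P_{\theta,z}$-almost surely for every $(\theta,z)$.

Theorem 1 constructs, near every standard model, a family of exchangeable theories for which no such prior exists. All the theories read the same state from the long-run frequency, and a single rule learns the state almost surely under each of them. Nevertheless, for every prior and every theory outside a σ-compact set, the probability of converging to the truth, averaged uniformly over states, is no higher than that of a constant guess. If the prior treats the state and the theory as independent, this probability is zero in every state.

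Theorem 2 goes in the other direction. Suppose that the space of theories is σ-compact, meaning that it is a countable union of compact sets, and that every Bayesian expects to learn the state himself. Then any prior becomes successful under all theories after an arbitrarily small change in total variation. The signals may have arbitrary dependence over time.

Theorem 3 shows that, among Borel spaces of theories, there is no intermediate case. Every such space that is not σ-compact indexes a family that a rule can learn and no prior can.

### 1.3 *Interpretation*

In our construction, a source of information passes through stages of unknown length. With a small and shrinking probability, it is faulty during a stage. A faulty source starts to display a symptom at a random point in the stage, and a sound source can display the same symptom by chance.

Every theory says that each stage ends. A Bayesian who has watched a stage last for a long time must therefore keep allowing that its end, and with it the onset of the symptom, is approaching. We show that the hazard rates he assigns to that onset sum to infinity, whatever his prior. In a long enough stage, chance then produces a symptom that outweighs all his earlier evidence. An observer who ignores the symptom is eventually always right.

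Two restrictions delimit the result. It concerns almost sure convergence, the notion in ACY's definitions of learning and agreement, and we do not claim that convergence in probability fails for every prior. It also concerns priors on the given theories. Remark 1 shows that an individual can escape by giving weight to a hypothesis that every theory rules out.

### 1.4 *A brief literature review*

Doob (1949) shows that a Bayesian in an identified model is consistent outside a set of prior probability zero. Blackwell and Dubins (1962) obtain merging of forecasts under absolute continuity. Schwartz (1965) and, for dependent data, Kleijn (2017) give sufficient conditions for a given prior to be consistent at a given parameter. Diaconis and Freedman (1986) link consistency at all parameters to merging with all other Bayesians, and our Lemma 1 is a version of their observation.

Existing negative results have different quantifiers from ours. Freedman (1965) proves that inconsistency is topologically typical with countably many signal values, but Freedman (1963) constructs priors that are consistent everywhere in that setting. Robins and Ritov (1997) study uniform consistency, and their criticism applies to priors that do not link the parameter to the sampling design. Belot (2013) obtains typical failure for all open-minded priors, in problems where no method succeeds everywhere. Osherson, Stob, and Weinstein (1988) show that Bayesian updating restricts computable learners; see also Kelly (1996). We impose no computability or independence condition on the prior.

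The closest general results are those of Ryabko (2016, 2019). For any class of finite-valued processes and any predictor, he finds a mixture of the class whose asymptotic average logarithmic loss is at least as good under every member. His examples in which all mixtures fail have the true process outside the class. Theorem 1 shows that this universality does not extend to almost sure learning of a state, although the true process belongs to the class. We know of no earlier result of this kind, or of an earlier version of Theorem 3.

Our proofs borrow several ideas. The false alarms resemble those in Bayesian change detection (Shiryaev 1963). Theorem 2 uses least favorable priors in the spirit of Wald (1950). Theorem 3 rests on a theorem of Hurewicz. Dembo and Peres (1994) give a related topological criterion for the existence of consistent tests with independent observations.

Section 2 presents the model, and Section 3 develops the example behind the construction. Section 4 states the main results. Section 5 gives an application, and Section 6 concludes. Proofs are in the Appendix.

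## 2. Model

The state $\theta$ lies in a finite set $\Theta$ with $K\ge2$ elements. Signals $s_1,s_2,\dots$ take values in a finite set $\Sigma$ with at least two elements, and $s^n=(s_1,\dots,s_n)$. We write $\Delta(\cdot)$ for the set of Borel probability measures and $\|\cdot\|$ for the supremum norm.

An *environment* consists of a nonempty separable metric space $Z$ of theories and laws $P_{\theta,z}\in\Delta(\Sigma^{\mathbb N})$ such that $z\mapsto P_{\theta,z}(s^n)$ is continuous for every $\theta$ and every finite history $s^n$. It is *exchangeable* if

$$P_{\theta,z}=\int p^{\infty}\,dF_{\theta,z}(p)$$

for some $F_{\theta,z}\in\Delta(\Delta(\Sigma))$, where $p^\infty$ is the law of independent draws from $p$. In that case a theory is a list of subjective distributions over signal frequencies, as in ACY. A *standard model* is a list $(p_\theta)_{\theta\in\Theta}$ of distinct points of $\Delta(\Sigma)$.

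A *prior* is a countably additive measure $\mu\in\Delta(\Theta\times Z)$ that gives each state positive probability. It is a *product prior* if $\theta$ and $z$ are independent under $\mu$. Let $\Pr^\mu$ be the induced law of the state and the signals, and let

$$\phi^\mu_{\theta,n}=\Pr\nolimits^\mu(\theta\mid s^n),\qquad \phi_n^\mu=(\phi^\mu_{\theta,n})_{\theta\in\Theta}.$$

After a history of probability zero, we take the posterior to be uniform. There are no such histories in the environment of Theorem 1.

**DEFINITION 1.** An environment is *identified* if $\Pr^\mu(\phi^\mu_{\theta,n}\to1\mid\theta)=1$ for every prior $\mu$ and every $\theta$. It is *learnable* if there are maps $d_n:\Sigma^n\to\Theta$ such that, for every $(\theta,z)$,

$$P_{\theta,z}\big(d_n(s^n)=\theta\text{ for all large }n\big)=1.$$

Identification says that every Bayesian has asymptotic learning in the sense of ACY. A learnable environment is identified: the state is almost surely a measurable function of the signals, so the martingale convergence theorem applies.

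**DEFINITION 2.** A prior $\mu$ is *reliable at* $z$ if $P_{\theta,z}(\phi^\mu_{\theta,n}\to1)=1$ for every $\theta$. It is a *consensus prior* if, for every prior $\nu$,

$$\Pr\nolimits^\nu\big(\|\phi^\mu_n-\phi^\nu_n\|\to0\big)=1.$$

**LEMMA 1.** *In an identified environment, a prior is a consensus prior if and only if it is reliable at every theory.*

Any two consensus priors exhibit asymptotic agreement in the sense of ACY.

We write $\mathcal N=\mathbb N^{\mathbb N}$ for the space of sequences of positive integers with the product topology. This space is Polish, and its compact subsets are nowhere dense. Every σ-compact subset of $\mathcal N$ is therefore meager and has a dense complement.

## 3. An example

### 3.1 *An instrument that is eventually right*

An instrument reports on the state once per date and is serviced from time to time. A *calendar* $c=(c_1,c_2,\dots)\in\mathcal N$ lists the lengths of the stages between services. Put $T_0=0$ and $T_k=c_1+\dots+c_k$. Stage $k$ consists of the dates $T_{k-1}+1,\dots,T_k$.

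The report at date $j$ is

$$x_j=(b_j,y_j,u_j)\in X\equiv\{0,1\}\times\Theta\times\{0,1\}.$$

The marker $b_j$ equals 1 exactly when a stage begins. We call $y_j$ the *verdict* and $u_j$ the *lamp*.

Fix $\varepsilon\in(0,1)$ and let $\varepsilon_k=2^{-k}\varepsilon$. Given $(\theta,c)$, the stages are independent, and stage $k$ is of one of two kinds.

- With probability $1-\varepsilon_k$, it is *sound*. Every verdict is $\theta$, and the lamps are independent fair coin flips.
- With probability $\varepsilon_k$, it is *faulty*. One wrong state is drawn uniformly and is the verdict throughout the stage. Independently, $\tau$ is drawn uniformly from $\{0,\dots,c_k\}$. The first $\tau$ lamps are fair coin flips, and the remaining lamps are stuck at 1.

Let $Q_{\theta,c}$ be the law of the reports. This is an environment with signal set $X$ whose theories are the calendars. The calendar is the only unknown besides the state, and it is observed as it unfolds.

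Since $\sum_k\varepsilon_k<\infty$, almost surely only finitely many stages are faulty. Hence the rule that announces the latest verdict learns the state under every calendar.

### 3.2 *False alarms under every prior*

Consider a product prior, and suppose that the current stage has lasted $m$ dates and that the last $r$ lamps were 1. A lamp that stuck $r$ dates ago explains this run $2^r$ times better than chance does. Given a fault, the prior probability of that sticking date is

$$h_m=\mathbb E\left[\frac1{c_k+1}\;\middle|\;c_1,\dots,c_{k-1},\ c_k\ge m\right].$$

The odds against the current verdict are thus at least $2^rh_m$ times a factor that is fixed during the stage. Runs with $2^r\approx1/h_m$ occur at date $m$ with probability of order $h_m$. To avoid false alarms, the individual needs $\sum_mh_m<\infty$. No distribution with full support on $\mathbb N$ achieves this. Correlating the calendar with the state can protect at most one state.

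**PROPOSITION 1.** *Let $\mu$ be a prior with full support on $\Theta\times\mathcal N$. There is a σ-compact set $E_\mu\subset\mathcal N$ such that the following statements hold for every $c\notin E_\mu$.*

*(i) For every state $\theta$, with at most one exception, $\liminf_j\phi^\mu_{\theta,j}=0$ holds $Q_{\theta,c}$-almost surely.*

*(ii) If $\mu$ is a product prior, there is no exception, and $\limsup_j\phi^\mu_{\theta,j}=1$ also holds $Q_{\theta,c}$-almost surely.*

A prior without full support is not reliable everywhere either, since it rules out some state in combination with some finite beginning of the calendar.

**REMARK 1.** The individual can protect himself by misdescribing the environment. Suppose he believes that stage lengths are independent of the state and of one another, with a common full-support distribution on $\mathbb N\cup\{\infty\}$ that puts probability $1/2$ on $\infty$. Suppose also that he believes the lamp never sticks in an endless stage. Then he learns the state almost surely under every calendar in $\mathcal N$. An endless stage is a limit of long ones, so this escape is akin to giving up countable additivity, which Elga (2016) proposes in response to Belot (2013).

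## 4. Existence of consensus priors: Main results

### 4.1 *Fragility under every prior*

The example has special signals and is not exchangeable. Our first theorem removes both features and places the failure next to an arbitrary standard model. It also lets the mistakes last as long as we please. Given a function $g:\mathbb N\to\mathbb N$ with $g(n)\ge n$, define the event

$$M^\mu_\theta=\Big\{\liminf_{n\to\infty}\ \max_{n\le n'\le g(n)}\phi^\mu_{\theta,n'}=0\Big\}.$$

On this event, the individual repeatedly all but rules out $\theta$ for an entire spell from $n$ to $g(n)$. For $g(n)=n^2$, even the time average of his belief in $\theta$ has lower limit zero.

**THEOREM 1 (Fragility under every prior).** *Fix a standard model $(p_\theta)$, a number $\varepsilon\in(0,1)$, and a function $g$ as above. There is an exchangeable environment with $Z=\mathcal N$ that has the following properties.*

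*(i) For all $(\theta,z)$, $F_{\theta,z}(\|p-p_\theta\|<\varepsilon)>1-\varepsilon$. All the $F_{\theta,z}$ have the same support, which lies in the interior of $\Delta(\Sigma)$.*

*(ii) The environment is learnable. Moreover, a single Borel function of the long-run frequency equals $\theta$ almost surely under every $P_{\theta,z}$.*

*(iii) For every prior $\mu$, there is a σ-compact set $E\subset\mathcal N$ such that*

$$\sum_{\theta\in\Theta}\big(1-P_{\theta,z}(M^\mu_\theta)\big)\le1\qquad\text{for all }z\notin E.$$

*(iv) If $\mu$ is a product prior, then for all $z\notin E$ and all $\theta$, both $M_\theta^\mu$ and $\limsup_n\phi^\mu_{\theta,n}=1$ hold $P_{\theta,z}$-almost surely.*

*In particular, no consensus prior exists.*

The proof encodes the reports of Section 3 in successively finer features of the unknown frequency $p$. A growing sample reveals the reports one at a time. Each theory fixes the calendar only after a random finite beginning. This bounds the probability of each possible string of reports from below, uniformly over priors, so that no prior can skip over the false alarms.

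**COROLLARY 1 (Disagreement).** *In the environment of Theorem 1, let individual 1 have any prior $\mu$, and let $\pi\in\Delta(\Theta)$ have full support. For a weakly dense set of $\nu\in\Delta(\mathcal N)$, an individual 2 with prior $\pi\otimes\nu$ assigns probability at least $1-\max_\theta\pi_\theta$ to*

$$\limsup_{n\to\infty}\|\phi^1_n-\phi^2_n\|=1.$$

*If $\mu$ is a product prior, he assigns this event probability 1.*

Theorem 6 of ACY obtains agreement when the supports are common across individuals and disjoint across states. Here the supports are common, and the distributions for different states are carried by disjoint Borel sets that do not depend on the theory. Weakening disjoint supports to disjoint Borel carriers can therefore leave no prior on the theories with which everyone expects to agree.

### 4.2 *Agreement under σ-compact doubts*

**THEOREM 2 (Existence).** *Consider an identified environment, not necessarily exchangeable, in which $Z$ is σ-compact. For every prior $\mu_0$ and every $\varepsilon\in(0,1)$, there is $\nu\in\Delta(\Theta\times Z)$ such that $(1-\varepsilon)\mu_0+\varepsilon\nu$ is a consensus prior.*

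The hypothesis is that each Bayesian is confident of his own learning. The conclusion is that each is close to a Bayesian in whose learning all are confident. In particular, identification and learnability coincide when $Z$ is σ-compact.

On a compact set of theories, all priors learn at a common rate by their own assessment. The proof assigns an interval of sample sizes to each of a growing sequence of compact sets. For each interval, it adds a small mass on the theories under which the posterior performs worst. A fixed point makes these additions consistent with one another.

### 4.3 *A characterization*

**THEOREM 3 (Dichotomy).** *Fix $\Theta$ and $\Sigma$. Let $Z$ be a nonempty Borel, or more generally analytic, subset of a Polish space. The following statements are equivalent.*

*(a) The space $Z$ is σ-compact.*

*(b) Every identified environment indexed by $Z$ has a consensus prior.*

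*(c) Every learnable exchangeable environment indexed by $Z$ has a consensus prior.*

*If $Z$ is not σ-compact, then for every standard model and every $\varepsilon\in(0,1)$, the counterexample to (c) can be chosen with $F_{\theta,z}(\|p-p_\theta\|<\varepsilon)>1-\varepsilon$ for all $(\theta,z)$.*

Open and closed subsets of Euclidean spaces are σ-compact, as are countable unions of such sets. Continuous parametric doubts of this kind, even of unknown finite dimension, thus always admit a consensus prior when the environment is identified.

Infinite-dimensional separable Banach spaces are not σ-compact, and neither is $\Delta(\mathbb N)$. Particular environments indexed by these spaces may have consensus priors, but learnability of the state does not guarantee one.

In the environment of Theorem 1, we can say exactly which sets of theories a single prior can handle.

**COROLLARY 2.** *In the environment of Theorem 1, some prior is reliable at every theory in a set $C\subset\mathcal N$ if and only if $C$ is contained in a σ-compact subset of $\mathcal N$.*

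## 5. An application to asset trading

Let $\Theta=\{A,B\}$, and consider an asset that pays 1 in state $A$ and 0 in state $B$. After each signal, a dealer with a product prior $\mu$ stands ready to buy or sell one unit at the price $\phi^\mu_{A,n}$. There is no discounting.

A trader buys one unit whenever she holds none and the price is at most $1/3$. She sells it the next time the price is at least $2/3$. She has no private information, and her cash position never falls below $-1/3$. Each round trip earns her at least $1/3$.

The dealer regards the price as a bounded martingale, so he is sure that there will be only finitely many round trips. In the environment of Theorem 1, however, for every $z\notin E$ and in either state, the price almost surely has lower limit 0 and upper limit 1. The trader's profit then tends to infinity. No product prior protects the dealer under all theories. A dealer who quotes the payoff implied by the rule $d_n$ is protected, because his price is eventually constant.

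When the environment is identified and $Z$ is σ-compact, Theorem 2 gives a Bayesian remedy. After an arbitrarily small change in his prior, the dealer faces finitely many round trips almost surely under every theory.

## 6. Concluding remarks

ACY show that small doubts can keep particular Bayesians apart. We have shown that small doubts can leave no prior on the theories with which all Bayesians expect to agree, although the state is identified and a rule learns it almost surely. Among Borel spaces of theories, σ-compactness is exactly the property that excludes this possibility for all continuous families.

The characterization concerns spaces of theories. It does not classify the individual environments indexed by a space that is not σ-compact. We also leave open whether the escape in Remark 1 is always available, that is, whether every learnable environment has a finitely additive prior that is reliable at every theory.

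## Appendix: Proofs

Let $e_\theta\in\Delta(\Theta)$ denote the point mass at $\theta$.

**PROOF OF LEMMA 1.** Suppose $\mu$ is reliable at every theory, and let $\nu$ be a prior. Integrating over $(\theta,z)$ shows that $\phi_n^\mu\to e_\theta$ almost surely under $\Pr^\nu$. Identification gives the same limit for $\phi_n^\nu$.

Conversely, suppose $\mu$ is a consensus prior. Fix $z$, and let $\nu$ be uniform on $\Theta\times\{z\}$. Under each $P_{\theta,z}$, we have $\phi_n^\nu\to e_\theta$ and $\|\phi_n^\mu-\phi_n^\nu\|\to0$ almost surely. Hence $\mu$ is reliable at $z$. □

Proposition 1 requires two elementary lemmas. The second is a version of a classical fact about long runs, without a monotonicity assumption.

**LEMMA 2.** *Let $(a_t)_{t\ge1}$ be nonnegative and summable, with infinitely many positive terms. Put*

$$G(m)=\sum_{t\ge m}a_t,\qquad H(m)=\sum_{t\ge m}\frac{a_t}{t+1}.$$

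*Then $\sum_mH(m)/G(m)=\infty$.*

**PROOF.** Write $h_m=H(m)/G(m)$. Since $G$ is nonincreasing, for every $N$,

$$\sum_{m\ge N}h_m\ \ge\ \frac1{G(N)}\sum_{m\ge N}H(m)=\frac1{G(N)}\sum_{t\ge N}a_t\,\frac{t+1-N}{t+1}=1-Nh_N.$$

If $\sum_mh_m$ were finite, the left side would tend to zero. Then $h_N\ge1/(2N)$ for all large $N$, a contradiction. □

**LEMMA 3.** *Let $u_1,u_2,\dots$ be independent fair coin flips in $\{0,1\}$, and let $R_m$ be the number of consecutive ones ending at position $m$. If $h_m>0$ and $\sum_mh_m=\infty$, then $\sup_m2^{R_m}h_m=\infty$ almost surely.*

**PROOF.** Fix $L>0$. It suffices to show that, almost surely, $2^{R_m}h_m\ge L$ for some $m$. We may assume that $h_m<L$ for all $m$. Put $r_m=\lceil\log_2(L/h_m)\rceil\ge1$. Then $\sum_m2^{-r_m}=\infty$, and the terms with $r_m\ge m$ contribute at most 1 to this sum.

Let $I$ be the set of positive integers of the form $m-r_m$. For $t\in I$, put $\rho_t=\min\{r_m:m-r_m=t\}$. For a fixed $t$, different indices $m$ with $m-r_m=t$ have different values of $r_m$. Their terms $2^{-r_m}$ therefore sum to at most $2\cdot2^{-\rho_t}$. It follows that $\sum_{t\in I}2^{-\rho_t}=\infty$.

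Consider the events

$$A_t=\{u_t=0,\ u_{t+1}=\dots=u_{t+\rho_t}=1\},\qquad t\in I.$$

Their probabilities $2^{-\rho_t-1}$ have an infinite sum. For $t<t'$, the events $A_t$ and $A_{t'}$ are disjoint if $t'\le t+\rho_t$ and independent otherwise. Thus the number of events $A_t$ with $t\le N$ that occur has variance at most its mean, and the mean tends to infinity. By Chebyshev's inequality, some $A_t$ occurs almost surely. On $A_t$, the index $m=t+\rho_t$ satisfies $R_m=r_m$, so $2^{R_m}h_m\ge L$. □

**PROOF OF PROPOSITION 1.** *Step 1: Exposed states.* Fix $k\ge1$ and $v\in\mathbb N^{k-1}$. For each state $\theta$, let

$$a_{\theta,t}=\mu\big(\{\theta\}\times\{c:(c_1,\dots,c_{k-1})=v,\ c_k=t\}\big)>0.$$

Define $G_\theta$ and $H_\theta$ from $(a_{\theta,t})_t$ as in Lemma 2. Call $\theta$ *exposed at* $v$ if

$$\sum_m\frac{H_{\theta'}(m)}{G_\theta(m)}=\infty\quad\text{for some }\theta'\ne\theta.$$

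For distinct states $\theta$ and $\theta'$,

$$\frac{H_\theta+H_{\theta'}}{G_\theta+G_{\theta'}}\le\frac{H_{\theta'}}{G_\theta}+\frac{H_\theta}{G_{\theta'}}.$$

The left side has an infinite sum by Lemma 2, so one of the two states is exposed. Hence at most one state is unexposed at $v$. Under a product prior, $H_{\theta'}$ is a positive multiple of $H_\theta$, and every state is exposed.

*Step 2: Posterior odds.* Let $f$ be a history of $k-1$ complete stages with lengths $v$ and a constant verdict within each stage. Let $\ell_\theta(f)$ be its probability in state $\theta$ under a calendar that begins with $v$. This probability does not depend on the rest of the calendar. It is positive for every $\theta$, because a faulty stage in which $\tau$ equals the stage length can produce any lamp sequence. There are finitely many such histories, so $\gamma_v\le\ell_\theta(f)\le1$ for some $\gamma_v>0$.

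Suppose that $f$ is followed by $m$ reports of stage $k$ with verdict $\theta$, and let $R_m\le m$ be the final run of ones among their lamps. The joint probability of this history and state $\theta$ is

$$\ell_\theta(f)(1-\varepsilon_k)2^{-m}G_\theta(m).$$

For $\theta'\neq\theta$, count only the case $\tau=m-R_m$. The joint probability of the history and state $\theta'$ is then at least

$$\ell_{\theta'}(f)\,\frac{\varepsilon_k}{K-1}\,2^{-(m-R_m)}H_{\theta'}(m).$$

At date $j=T_{k-1}+m$, therefore,

$$\frac{\phi^\mu_{\theta',j}}{\phi^\mu_{\theta,j}}\ \ge\ \frac{\gamma_v\varepsilon_k}{K}\,2^{R_m}\frac{H_{\theta'}(m)}{G_\theta(m)}.\tag{1}$$

By Lemma 3, there is an integer $J(v)$ with the following property. For each $\theta$ exposed at $v$, with probability at least $1-2^{-k}$, fair lamps make the right side of (1) at least $k$ for some $m\le J(v)$ and some $\theta'\ne\theta$.

*Step 3: Long stages.* Call stage $k$ of the calendar $c$ *long* if $c_k>J(c_1,\dots,c_{k-1})$. Let $E_\mu$ be the set of calendars with finitely many long stages. The calendars that have a given finite beginning and no long stage after it are the paths through a finitely branching tree, so they form a compact set. Thus $E_\mu$ is σ-compact.

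Fix $c\notin E_\mu$. By Step 1, every state, with at most one exception, is exposed at $(c_1,\dots,c_{k-1})$ for infinitely many long stages $k$. There is no exception under a product prior. Let $\theta$ be a state with this property. In each of these stages, with $Q_{\theta,c}$-probability at least $1-\varepsilon_k-2^{-k}$, the stage is sound and contains a date $j$ with $\phi^\mu_{\theta,j}\le1/k$. The Borel–Cantelli lemma gives $\liminf_j\phi^\mu_{\theta,j}=0$ almost surely.

*Step 4: Recovery.* Let $\mu$ be a product prior with marginal $\pi$ on $\Theta$, and let $f_k$ be the history of the first $k$ stages. If stage $k+1$ is sound in state $\theta$, then the odds on $\theta'\neq\theta$ against $\theta$ at date $T_k+1$ are at most

$$4\,\frac{\pi_{\theta'}}{\pi_\theta}\,\frac{\ell_{\theta'}(f_k)}{\ell_\theta(f_k)}.\tag{2}$$

Indeed, the last report has probability at least $1/4$ in state $\theta$ and at most 1 in state $\theta'$. The measures $Q_{\theta',c}$ and $Q_{\theta,c}$ are mutually singular, since their eventual verdicts differ. Their likelihood ratio $\ell_{\theta'}(f_k)/\ell_\theta(f_k)$ therefore tends to zero $Q_{\theta,c}$-almost surely. All but finitely many stages are sound, so $\phi^\mu_{\theta,T_k+1}\to1$. □

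**PROOF OF THE CLAIM IN REMARK 1.** Fix $(\theta,c)$ and $\theta'\ne\theta$. Consider the lamps of a faulty stage whose length has the individual's distribution, continued by fair flips if the stage ends. Let $L_m$ be the likelihood ratio of the first $m$ terms of this sequence relative to fair flips. Under fair flips, $(L_m)$ is a nonnegative martingale with mean 1.

The individual assigns probability at least $1/2$ to a stage lasting $m$ or more dates. After $m$ dates of a sound stage $k$, his odds on $\theta'$ against $\theta$ are therefore at most

$$\frac{\pi_{\theta'}}{\pi_\theta}\,\frac{\ell_{\theta'}(f_{k-1})}{\ell_\theta(f_{k-1})}\cdot4\varepsilon_kL_m,$$

where $\pi$ is his belief about the state. By the maximal inequality, the last factor exceeds 1 during a sound stage $k$ with probability at most $4\varepsilon_k$. Almost surely this happens in only finitely many stages. The remaining factor tends to zero, as in Step 4. □

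**PROOF OF THEOREM 1.** Use the example of Section 3 with the given $\Theta$ and $\varepsilon$.

*Step 1: Random beginnings.* Let $\xi$ be a probability distribution with full support on the countable set of finite sequences of positive integers. Write $vz$ for the calendar consisting of $v$ followed by $z$, and put

$$\widetilde Q_{\theta,z}=\sum_v\xi(v)\,Q_{\theta,vz}.$$

Call a word $w\in X^j$ *feasible* if its first marker is 1 and its verdict changes only at dates with marker 1. Infeasible words have probability zero. A feasible word is compatible with some $v$ whose entries sum to at least $j$. For this $v$, the probability $Q_{\theta,vz}(w)$ is positive and does not depend on $z$. Since $X^j$ is finite, there is $\kappa_j\in(0,1/2]$ such that

$$\widetilde Q_{\theta,z}(w)\ge\kappa_j\qquad\text{for all }\theta,\ z,\text{ and feasible }w\in X^j.\tag{3}$$

*Step 2: Encoding reports in frequencies.* For $p\in\Delta(\Sigma)$, write $p(s^n)=\prod_{t\le n}p(s_t)$. Balls and interiors are taken relative to the affine hull of $\Delta(\Sigma)$. We construct, by induction on $j$, closed balls $B_w$ with centers $q_w$ for $w\in X^j$, together with sample sizes $n_j\le N_j$.

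Each word $w\in X^j$ has a *permitted region*. For $j=1$, it is the set of interior points of $\Delta(\Sigma)$ at distance less than $\varepsilon$ from $p_y$, where $y$ is the verdict of $w$. For $j>1$, it is the interior of the ball assigned to the first $j-1$ letters of $w$. These regions are open and nonempty. Choose distinct points $q_w$, $w\in X^j$, in their permitted regions.

For $w'\neq w$, the strong law gives $q_{w'}(s^n)/q_w(s^n)\to0$ almost surely under $q_w^\infty$. With $N_0=0$, choose $n_j>N_{j-1}$ so that, for each $w\in X^j$, with $q_w^\infty$-probability at least $1-2^{-j}$,

$$q_{w'}(s^n)\le\frac{\kappa_j}{j}\,q_w(s^n)\qquad\text{for all }w'\in X^j\setminus\{w\}\tag{4}$$

holds for every $n\ge n_j$. Set $N_j=g(n_j)$.

Now choose the balls $B_w$ to be pairwise disjoint, to lie in their permitted regions, to have positive radius at most $2^{-j}$, and to be so small that

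$$\tfrac12\,q_w(s^n)\le p(s^n)\le2\,q_w(s^n)\qquad\text{for all }p\in B_w,\ n\le N_j,\ s^n\in\Sigma^n.\tag{5}$$

This completes the induction.

For $x\in X^{\mathbb N}$, let $\psi(x)$ be the unique point of $\bigcap_jB_{x^j}$, where $x^j=(x_1,\dots,x_j)$. The map $\psi$ is continuous and injective, so it is a homeomorphism onto its compact image. By (5), the $\psi(x)^\infty$-probability that (4) fails for $w=x^j$ and some $n\in[n_j,N_j]$ is at most $2^{1-j}$. The Borel–Cantelli lemma yields the following fact.

(∗) For every $x$, almost surely under $\psi(x)^\infty$, inequality (4) holds with $w=x^j$ for all large $j$ and all $n\in[n_j,N_j]$.

*Step 3: The environment.* Let $F_{\theta,z}$ be the law of $\psi(x)$ when $x$ has law $\widetilde Q_{\theta,z}$. The law of $x^j$ depends on $z$ only through its first $j$ entries. Hence $F_{\theta,z}$ is weakly continuous in $z$, and $P_{\theta,z}(s^n)$ is continuous in $z$.

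The first stage is sound with probability $1-\varepsilon/2$, and in that case $\|\psi(x)-p_\theta\|<\varepsilon$. By (3), the support of each $F_{\theta,z}$ is the image under $\psi$ of the sequences whose initial words are all feasible. This proves (i).

For $n_j\le n<n_{j+1}$, let $d_n$ announce the last verdict of a word $w\in X^j$ that maximizes $q_w(s^{n_j})$. Define $d_n$ arbitrarily for $n<n_1$. By (∗), the maximizing word is $x^j$ for all large $j$. Its last verdict is eventually $\theta$, so the environment is learnable. The long-run frequency equals $\psi(x)$ almost surely. Applying $\psi^{-1}$ and taking the eventual verdict, with an arbitrary fixed value where this is undefined, gives the Borel function in (ii).

*Step 4: Comparing posteriors.* Fix a prior $\mu$. Let $\bar\mu$ be the law of $(\theta,vz)$ when $(\theta,z)$ has law $\mu$ and $v$ is drawn independently from $\xi$. Then $\bar\mu$ has full support on $\Theta\times\mathcal N$, and it is a product prior if $\mu$ is. Let $\bar\phi_j$ be its posterior on $\Theta$ given $x^j$ in the example of Section 3. For $A\subset\Theta$ and $w\in X^j$, let $m(A,w)$ be the probability under $\bar\mu$ that $\theta\in A$ and $x^j=w$.

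By (5), for $n\le N_j$, the $\Pr^\mu$-probability that $\theta\in A$ and the history is $s^n$ lies within a factor of 2 of

$$\sum_{w'\in X^j}m(A,w')\,q_{w'}(s^n).$$

Suppose that $w=x^j$ is feasible and that (4) holds. Since $m(\Theta,w)\ge\kappa_j$ by (3),

$$\phi_n^\mu(A)\le4\,\frac{m(A,w)+\kappa_j/j}{m(\Theta,w)}\le4\,\bar\phi_j(A)+\frac4j.\tag{6}$$

By (∗), under every state and theory, (6) holds almost surely for all large $j$, all $n\in[n_j,g(n_j)]$, and all $A$.

*Step 5: Failure.* Put

$$E=\bigcup_v\{z:vz\in E_{\bar\mu}\}.$$

Each map $z\mapsto vz$ is a homeomorphism onto a closed subset of $\mathcal N$, so $E$ is σ-compact.

Fix $z\notin E$ and condition on the random beginning $v$. In state $\theta$, the reports have law $Q_{\theta,vz}$, and $vz\notin E_{\bar\mu}$. Proposition 1(i) and (6) with $A=\{\theta\}$ show that $M_\theta^\mu$ has conditional probability 1 in state $\theta$, for all states but at most one. The conditional probabilities of the complements therefore sum to at most 1. Averaging over $v$ proves (iii).

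For a product prior there is no exceptional state. Proposition 1(ii) and (6) with $A=\Theta\setminus\{\theta\}$ also give $\limsup_n\phi^\mu_{\theta,n}=1$. This proves (iv).

Finally, if $\mu$ were reliable at some $z\notin E$, the sum in (iii) would equal $K\ge2$. Since $E\ne\mathcal N$, Lemma 1 shows that $\mu$ is not a consensus prior. □

**PROOF OF COROLLARY 1.** The set $\mathcal N\setminus E$ is dense, so the measures $\nu$ with finite support in it are weakly dense in $\Delta(\mathcal N)$. Fix such a $\nu$. By identification, individual 2 is sure that his belief in the true state tends to 1. Thus $\limsup_n\|\phi_n^1-\phi_n^2\|=1$ almost surely on the event that the state is $\theta$ and $M_\theta^\mu$ occurs. By Theorem 1(iii),

$$\int\sum_\theta\pi_\theta P_{\theta,z}(M_\theta^\mu)\,d\nu(z)\ge1-\max_\theta\pi_\theta.$$

For a product prior, the left side equals 1 by Theorem 1(iv). □

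**PROOF OF THEOREM 2.** Let $|\cdot|$ be the Euclidean norm. For any $\nu\in\Delta(\Theta\times Z)$, define

$$r_n(\nu)=\min_{d:\Sigma^n\to\Delta(\Theta)}\mathbb E^\nu|d(s^n)-e_\theta|^2.$$

The posterior attains the minimum, and the squared distance between two points of $\Delta(\Theta)$ is at most 2.

*Step 1: Uniform learning on compact sets.* The sequence $r_n(\nu)$ is nonincreasing. It tends to zero for every prior, by identification. It also tends to zero when $\nu$ gives some state probability zero, because $\nu\le2\nu'$ for some prior $\nu'$, which gives $r_n(\nu)\le2r_n(\nu')$.

For compact $C\subset Z$, the function $r_n$ is an infimum of continuous functions on the weakly compact set $\Delta(\Theta\times C)$. For each $\eta>0$, the sets $\{r_n\ge\eta\}$ are therefore compact and nested, with empty intersection. One of them is empty. Hence $r_n\to0$ uniformly on $\Delta(\Theta\times C)$.

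*Step 2: A family of priors.* Call a finite history *possible* if it has positive probability under some $P_{\theta,z}$. There are countably many histories, so some countably supported $\beta\in\Delta(\Theta\times Z)$ gives positive probability to every possible history. Put

$$\alpha=(1-\varepsilon)\mu_0+\frac\varepsilon2\beta.$$

Choose $w_k>0$ with $\sum_{k\ge1}w_k=\varepsilon/2$ and $w_{k+1}\le2^{-k}w_k$. By σ-compactness, there are nonempty compact sets $C_1\subset C_2\subset\cdots$ with union $Z$ such that

$$\alpha\big(\Theta\times(Z\setminus C_k)\big)\le w_{k+1}.$$

By Step 1, there are $n_1<n_2<\cdots$ such that $r_{n_k}\le w_{k+1}$ on $\Delta(\Theta\times C_k)$.

For $\lambda=(\lambda_k)$ in $\Lambda=\prod_k\Delta(\Theta\times C_k)$, define the prior

$$\mu_\lambda=\alpha+\sum_kw_k\lambda_k.$$

It has the form required in the theorem. It puts mass at most $w_{k+1}+\sum_{l>k}w_l\le3w_{k+1}$ outside $\Theta\times C_k$. Using the map $d$ that is optimal for $\mu_\lambda$ conditioned on $\Theta\times C_k$, we obtain

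$$r_{n_k}(\mu_\lambda)\le w_{k+1}+2\cdot3w_{k+1}=7w_{k+1}.$$

Write $\phi_n^\lambda$ for the posterior of $\mu_\lambda$. For $n\ge n_k$,

$$\phi_n^\lambda-\phi_{n_k}^\lambda=\mathbb E^{\mu_\lambda}\big[e_\theta-\phi_{n_k}^\lambda\mid s^n\big].$$

Doob's $L^2$ maximal inequality and the triangle inequality give

$$\mathbb E^{\mu_\lambda}\sup_{n\ge n_k}|\phi^\lambda_n-e_\theta|^2\le9\,r_{n_k}(\mu_\lambda)\le63\,w_{k+1}.\tag{7}$$

*Step 3: A fixed point.* Define

$$D_k(\theta,z;\lambda)=\mathbb E_{\theta,z}\max_{n_k\le n\le n_{k+1}}|\phi_n^\lambda-e_\theta|^2.$$

This is a finite sum over possible histories. The joint probability of a state and a history under $\mu_\lambda$ is a uniformly convergent series of continuous functions of $\lambda$. The denominators in Bayes' rule are bounded away from zero because of $\beta$. Thus $D_k$ is jointly continuous when $\Lambda$ has the product of the weak topologies.

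The correspondence

$$\lambda\ \longmapsto\ \prod_k\ \operatorname*{arg\,max}_{\nu\in\Delta(\Theta\times C_k)}\int D_k(\theta,z;\lambda)\,d\nu$$

therefore has a closed graph and nonempty convex values. Such a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Fan 1952, Glicksberg 1952). Let $\lambda$ be one. Since $\mu_\lambda\ge w_k\lambda_k$, inequality (7) implies

$$\max_{\Theta\times C_k}D_k(\cdot\,;\lambda)=\int D_k\,d\lambda_k\le\frac1{w_k}\int D_k\,d\mu_\lambda\le63\cdot2^{-k}.$$

Fix $(\theta,z)$. For all large $k$, we have $z\in C_l$ for every $l\ge k$. Summing the last bound over $l\ge k$ yields

$$\mathbb E_{\theta,z}\sup_{n\ge n_k}|\phi^\lambda_n-e_\theta|^2\le126\cdot2^{-k}.$$

Hence $\phi_n^\lambda\to e_\theta$ almost surely under $P_{\theta,z}$. By Lemma 1, $\mu_\lambda$ is a consensus prior. □

**PROOF OF THEOREM 3.** Theorem 2 shows that (a) implies (b). Learnable environments are identified, so (b) implies (c). It remains to construct a counterexample to (c) when $Z$ is not σ-compact. We use two published results.

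- *Hurewicz's theorem* (Kechris 1995, Theorem 21.18). An analytic subset of a Polish space that is not a countable union of closed sets contains a relatively closed subset homeomorphic to $\mathcal N$.
- *Dugundji's extension theorem* (Dugundji 1951, Theorem 4.1). A continuous map from a closed subset of a metric space into a locally convex space extends continuously to the whole metric space, with values in the convex hull of its range.

Embed the ambient Polish space in the Hilbert cube. The image of $Z$ is analytic. It is not a countable union of closed sets, since closed subsets of the cube are compact. By Hurewicz's theorem, we may regard $\mathcal N$ as a closed subset of $Z$.

Give the finite signed Borel measures on $\mathcal N$ the weak topology induced by the bounded continuous functions. The map sending $z\in\mathcal N$ to the point mass at $z$ is continuous. By Dugundji's theorem, it extends to a continuous map $z\mapsto\nu_z$ on $Z$ whose values are finitely supported probability measures on $\mathcal N$.

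Take the distributions $F_{\theta,\zeta}$, $\zeta\in\mathcal N$, from Theorem 1 for the given standard model and $\varepsilon$, and define

$$F'_{\theta,z}=\int F_{\theta,\zeta}\,d\nu_z(\zeta),\qquad z\in Z.$$

The probability of a finite history is the integral of a bounded continuous function against $\nu_z$, so it is continuous in $z$. We thus have an exchangeable environment. It is learnable by the same rule, and $F'_{\theta,z}(\|p-p_\theta\|<\varepsilon)>1-\varepsilon$ for all $(\theta,z)$.

Let $\mu$ be any prior on $\Theta\times Z$. Drawing $(\theta,z)$ from $\mu$ and then $\zeta$ from $\nu_z$ defines a prior $\mu'$ on $\Theta\times\mathcal N$. The two priors induce the same joint law of the state and the signals, and hence the same posteriors. By Theorem 1, $\mu'$ is not reliable at some $z\in\mathcal N$. For this $z$, we have $F'_{\theta,z}=F_{\theta,z}$ for all $\theta$, so $\mu$ is not reliable at $z$ either. By Lemma 1, $\mu$ is not a consensus prior. □

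**PROOF OF COROLLARY 2.** If $\mu$ is reliable at every $z\in C$, then Theorem 1(iii) gives $C\subset E$. Conversely, suppose that $C$ is contained in a nonempty σ-compact set $Z'\subset\mathcal N$. The environment restricted to $Z'$ is learnable. Theorem 2 and Lemma 1 give a prior on $\Theta\times Z'$ that is reliable at every theory in $Z'$. □
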